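# The Limit of Adaptive Sampling via Nonparametric Proxies: A Tight √n Bound for Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic sampler chooses examples using losses it has already seen, often through a learned proxy. A static sampler commits in advance. We determine the largest possible advantage of dynamic sampling, in worst-case error, over bounded convex classes of instances on a finite dataset. The sampler reads $n$ exact loss values and estimates the mean loss, the mean gradient, or any other affine quantity in Euclidean norm. If some dynamic sampler has error $\epsilon$ with probability $0.99$ throughout the class, then a static sampler with $n$ readings and an affine correction has error $O(\sqrt n\,\epsilon)$ with the same probability. Five repetitions give this bound in root mean square. The constant is independent of the class, the dataset size and the dimension. For every sufficiently large $n$, a bucket-average proxy attains the factor $\sqrt n$ for a scalar mean over a centrally symmetric class. The largest earlier separation we know in that setting is about $n^{1/4}$.

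## 1 Introduction

The cost of training grows with the number of examples processed, so it pays to process the informative ones. Sorscher et al. (2022) showed that good selection can even change how error scales with the amount of data.

Daghaghi, Coleman, Geordie and Shrivastava (2023) divide selection methods into two groups. *Static* methods fix their choices before training. *Dynamic* methods react to the model, but must pay to observe it. To reduce this cost, they fit a sketched Nadaraya–Watson regressor to observed losses and sample according to its predictions. They report faster training than without subsampling.

Their work raises a more basic question. A nonparametric proxy is useful because the losses have structure, but a static design can use that structure too. *How much can any proxy, learned in any way from observed losses, gain over the best static sampler?*

Without assumptions, the gain is unlimited. Suppose the losses of $N$ ordered examples form a zero–one step. Binary search finds their mean exactly with $O(\log N)$ readings, whereas $n\ll N$ readings chosen in advance leave error of order $1/n$.

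Many standard nonparametric assumptions, however, define *convex* classes. We show that convexity alone limits the gain, and we find the limit up to a constant. The difficulty is that one real-valued observation can carry arbitrarily many bits and direct the sampler to any example. Counting the sampler's possible behaviors therefore gives no useful bound.

**Contributions:**

1. For every bounded convex class, we convert a dynamic sampler with $n$ scalar probes into a static sampler with $n$ probes, an affine correction, and $O(\sqrt n)$ times the error (Theorem 3.1). The static sampler runs the dynamic one on a synthetic *decoy* and reuses its choices.
2. We give centrally symmetric classes on which a bucket-average proxy gains $\Omega(\sqrt n)$ over every nonadaptive method, including nonlinear ones (Theorem 4.1).
3. For contrast, we show by a classical argument that the gain is $O(1)$ on reproducing kernel Hilbert space (RKHS) balls and $O(\sqrt{\log N})$ on Lipschitz balls (Proposition 4.2).

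The first two results determine the order of the largest adaptivity gap for randomized mean estimation on finite sets. All three concern worst-case error in one estimation task, with every observed loss counted. They do not bound the wall-clock time of a training run.

## 2 Background

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 2.1 Nonparametric Classes

An *instance* $f$ belongs to a known bounded convex set $F$ in a finite-dimensional real vector space. We are given three further objects:

- a finite set of *probes*, which are real affine functions of $f$;
- an affine *target* $T$ with values in a Euclidean space $H$;
- a set of permitted *outputs*, which are affine maps $U$ into $H$.

The main examples are the following.

**Mean loss:** The instance lists $N$ losses, the probes are its coordinates, $T(f)$ is their mean, and the outputs are constants.

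**Regression:** The instance lists $N$ noiseless labels, the probes are its coordinates, and $T(f)=f/\sqrt N$. The outputs are constant vectors, so any training procedure is allowed.

**Minibatch gradients:** The instance lists a loss $\ell_i$ and a gradient $g_i$ for each example. The probes are the losses and $T(f)=N^{-1}\sum_i g_i$. An output is a weighted minibatch $U(f)=\sum_{i\in I}w_ig_i$ with a prescribed bound on $|I|$. Stale losses can be included as additional probes.

The features of the examples are fixed and known. Lipschitz bounds, RKHS norm bounds, nonnegativity, monotonicity and the constraints $\|g_i\|\le\ell_i$ are all convex conditions. Gradient norms are not affine, so they are not probes in this model.

### 2.2 Static and Dynamic Sampling

**Definition 2.1.** A *dynamic sampler* makes $n\ge1$ probes, with repetitions allowed, and then selects an output $U$. Each choice is a measurable function of its random coins and the earlier answers. It has *accuracy* $\epsilon$ if
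$$\Pr[\|U(f)-T(f)\|\le\epsilon]\ge0.99\qquad\text{for every }f\in F.$$

For a list of probes $S=(\lambda_1,\dots,\lambda_n)$, write $\phi_S(f)=(1,\lambda_1(f),\dots,\lambda_n(f))$.

**Definition 2.2.** A *rule* consists of a list $S$, an output $U$, and a linear map $V:\mathbb R^{n+1}\to H$. Its estimate is $U(f)-V\phi_S(f)$, and its error is the affine map
$$R(f)=U(f)-V\phi_S(f)-T(f).$$
A *static sampler* is a finitely supported distribution over rules that does not depend on $f$.

For the mean loss, a rule is a weighted subset plus a constant. For gradients, it is a fixed weighted minibatch plus an affine correction computed from $n$ fixed losses.

### 2.3 Probabilistic Tools

We use three published inequalities.

**Borell (1974):** If $X$ is a log-concave random vector and $\Pr[\|X\|\le r]\ge2/3$, then $\mathbb E\|X\|^2\le Cr^2$.

**Lévy** (Ledoux and Talagrand, 1991, Proposition 2.3): If $X_j$ are independent symmetric random vectors, then $\Pr[\max_j\|X_j\|>s]\le2\Pr[\|\sum_jX_j\|>s]$.

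**Carbery and Wright (2001):** If $g$ is a standard Gaussian vector and $p\ne0$ is a polynomial of degree at most two, then $\Pr[|p(g)|\le s(\mathbb Ep(g)^2)^{1/2}]\le C\sqrt s$.

## 3 Algorithm

Algorithm 1 builds a rule for a given distribution $\pi$ on $F$. It mixes $O(n)$ random instances into a decoy, which lies in $F$ by convexity. It records the dynamic sampler's choices on the decoy, and fits the correction by robust regression on the instances that were mixed. The regression uses the convex, $1$-Lipschitz loss
$$\psi(r)=\sqrt{1+\|r\|^2}-1.$$

> **Algorithm 1: Construct a Decoy Rule**
>
> **Input:** A dynamic sampler, a distribution $\pi$ on $F$, an integer $M$, a scale $\theta>0$
>
> **Output:** A rule $(S,U,V)$
>
> 1. Draw $f^1,\dots,f^{M-1}$ independently from $\pi$.
> 2. Draw $a_1,\dots,a_{M-1}$ independently with density $\rho(s)=\tfrac12s^2e^{-s}\mathbf 1_{s>0}$.
> 3. Run the sampler on $\sum_ja_jf^j/\sum_ja_j$. Record its probes $S$ and output $U$.
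> 4. Let $V$ be the least-norm minimizer of $\sum_j\psi\big(((U-T)(f^j)-V\phi_S(f^j))/\theta\big)$.
> 5. Return $(S,U,V)$.

### 3.1 Theory

**Theorem 3.1.** *In the setting of Section 2.1, suppose a dynamic sampler with $n$ probes has accuracy $\epsilon>0$. Then there is a static sampler with $n$ probes such that, for every $f\in F$,*
$$\mathbb E\|R(f)\|^{3/4}\le(C\sqrt n\,\epsilon)^{3/4}.$$
*In particular, $\Pr[\|R(f)\|>sC\sqrt n\,\epsilon]\le s^{-3/4}$ for every $s>0$.*

The proof rests on three facts. Success on a mixture forces an affine fit to its components. Such a fit usually predicts a component that is left out. Finally, removing a typical component barely changes the distribution of what the sampler sees.

**The mixture experiment:** Let $\pi$ be finitely supported and let $M>n+1$. Draw $f^1,\dots,f^M$ from $\pi$ and $a_1,\dots,a_M$ from $\rho$, all independently. We will use
$$\mathbb Ea_j=3,\qquad \mathbb Ea_j^2=12,\qquad \mathbb Ea_j^{-2}=\tfrac12.$$

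Fix the coins and the $f^j$. For any nonzero $a\ge0$, run the sampler on $f_a=\sum_ja_jf^j/\sum_ja_j$, obtaining $S$ and $U$. Let $A$ and $B$ be the matrices with columns
$$A_j=\phi_S(f^j),\qquad B_j=(U-T)(f^j).$$
Call $\tau(a)=(S,Aa)$ the *transcript*. It determines $\sum_ja_j$, all the answers, and $U$. Induction over the probes gives
$$a'\ge0\ \text{ and }\ Aa'=Aa\quad\Longrightarrow\quad\tau(a')=\tau(a).\tag{1}$$

Let $\mathcal T$ denote conditioning on the coins, the $f^j$ and $\tau(a)$. There are finitely many lists $S$. By (1) and Fubini's theorem, the conditional law of $a$ is its original density restricted to the polytope $\{a'\ge0:Aa'=Aa\}$ and normalized. The sum of the coordinates is constant on this polytope. Hence the conditional density $p$ is proportional to $\prod_ja_j^2$, and is log-concave.

Define
$$J_j=\mathbb E[a_j^{-2}\mid\mathcal T]\in(0,\infty),\qquad D=\operatorname{diag}(J_j^{-1/2}),$$
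and let $P$ be the orthogonal projection onto $\ker(AD)$.

**Lemma 3.2 (Success forces a fit).** *With probability at least $0.95$, some $V$ satisfies*
$$\frac1M\sum_j\|B_j-VA_j\|\le C\epsilon\sqrt M.$$

*Proof.* We first prove a Cramér–Rao inequality conditionally on $\mathcal T$. For $u\in\ker A$, put
$$Z_u=\partial_u\log p=2\sum_ju_j/a_j.$$
Extend $p$ by zero to the affine space containing the polytope. This extension is compactly supported and has a Lipschitz gradient. Integration by parts therefore gives
$$\mathbb E[Z_u\,Ba\mid\mathcal T]=-Bu,\qquad \mathbb E[Z_uZ_v\mid\mathcal T]=2\sum_jJ_ju_jv_j.$$
The second identity follows from $\int\partial_u\partial_vp=0$.

Choose a basis $(u^i)$ of $\ker A$ that is orthonormal for the inner product $\sum_jJ_ju_jv_j$. The variables $Z_{u^i}/\sqrt2$ are then orthonormal. Bessel's inequality yields
$$2\,\mathbb E[\|Ba\|^2\mid\mathcal T]\ge\sum_i\|Bu^i\|^2=\|BDP\|_F^2=\min_V\sum_j\frac{\|B_j-VA_j\|^2}{J_j}.\tag{2}$$

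Since $U-T$ is affine, $Ba=(\sum_ja_j)(U-T)(f_a)$. Since $f_a\in F$, the sampler fails with probability at most $0.01$. By Markov's inequality, the following hold together with probability at least $1-0.03-0.01-0.01$:
$$\Pr\Big[\|Ba\|\le\epsilon\sum_ja_j\ \Big|\ \mathcal T\Big]\ge\frac23,\qquad\sum_ja_j\le300M,\qquad\sum_jJ_j\le50M.$$
On this event, Borell's inequality bounds the left side of (2) by $C\epsilon^2M^2$. For the minimizing $V$, Cauchy–Schwarz gives $\sum_j\|B_j-VA_j\|\le C\epsilon M\sqrt{50M}$. ∎

The next lemma is deterministic.

**Lemma 3.3 (Leaving one out).** *Let $A_j\in\mathbb R^{n+1}$ and $B_j\in H$ for $j\le M$. Suppose some $V$ has $M^{-1}\sum_j\|B_j-VA_j\|\le\theta/300$. For each $l$, let $V_l$ minimize*
$$L_{-l}(V)=\sum_{j\ne l}\psi\big((B_j-VA_j)/\theta\big).$$
*Then $\|B_l-V_lA_l\|\le2\theta$ for all but $M/100+529(n+1)$ indices $l$.*

*Proof.* Rescale so that $\theta=1$. Let $V$ minimize the full sum $L$, and put $r_j=B_j-VA_j$. Since $\psi(r)\le\|r\|$, we have $L(V)\le M/300$. Also $\psi(r)>1/3$ when $\|r\|>1$. Thus $I=\{j:\|r_j\|\le1\}$ omits at most $M/100$ indices.

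The Hessian of $\psi$ is at least $5^{-3/2}$ times the identity on the ball of radius $2$. Consequently, for $\|r\|\le1$,
$$\psi(r+z)-\psi(r)-\langle\nabla\psi(r),z\rangle\ge\tfrac1{23}\min(\|z\|^2,\|z\|).\tag{3}$$
This is Taylor's theorem when $\|z\|\le1$, and convexity extends it to larger $z$.

Suppose $l\in I$ and $\|(V_l-V)A_l\|>1$. Choose $V+\Delta$ on the segment from $V$ to $V_l$ so that $\|\Delta A_l\|=1$. Convexity gives $L_{-l}(V+\Delta)\le L_{-l}(V)$, and hence $L(V+\Delta)-L(V)\le1$.

Because $\nabla L(V)=0$, this difference is the sum over all $j$ of the nonnegative remainders on the left of (3), with $r=r_j$ and $z=-\Delta A_j$. Therefore
$$\sum_{j\in I}\min(\|\Delta A_j\|^2,\|\Delta A_j\|)\le23.$$
Each $\|\Delta A_j\|$ in this sum is at most $23$, so $\sum_{j\in I}\|\Delta A_j\|^2\le529$.

Let $\mu_l=A_l^\top(\sum_{j\in I}A_jA_j^\top)^+A_l$ be the leverage score of $l$ within $I$. Applying Cauchy–Schwarz to each row of $\Delta$ gives
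$$1=\|\Delta A_l\|^2\le\mu_l\sum_{j\in I}\|\Delta A_j\|^2\le529\mu_l.$$
The leverage scores sum to at most $n+1$, so there are at most $529(n+1)$ such indices. Every other $l\in I$ has $\|B_l-V_lA_l\|\le2$. ∎

Lemma 3.3 does not yet give a static rule, because $S$ and $U$ were chosen using the omitted instance. The following lemma removes that dependence.

**Lemma 3.4 (A typical component goes unnoticed).** *Let $l$ be an independent uniform index, and let $a^{(l)}$ be $a$ with coordinate $l$ set to zero. Put*
$$h=(n+1)/M,\qquad\gamma=2h+(24h)^{1/3}.$$
*Let $G$ be a $[0,1]$-valued measurable function of a transcript. It may also depend on $l$, the coins and all the $f^j$. Then*
$$\mathbb E\,G(\tau(a^{(l)}))\ge\mathbb E\,G(\tau(a))-4\sqrt\gamma.$$

*Proof.* We move the weight of component $l$ onto the other components without changing the transcript.

*The direction.* Let $h_l=1-P_{ll}$. These numbers sum to $\operatorname{rank}A\le n+1$, so $\mathbb Eh_l\le h$. When $h_l\le1/2$, define
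$$u_j=-\sqrt{J_l/J_j}\;P_{jl}/P_{ll}.$$
Then $Au=0$ and $u_l=-1$. Since $P$ is an orthogonal projection,
$$\sum_{j\ne l}J_ju_j^2=\frac{J_lh_l}{1-h_l}\le2J_lh_l.\tag{4}$$
Given $l$, the coins and the $f^j$, both $h_l$ and $u$ depend only on the transcript. Define
$$r_\pm=\prod_{j\ne l}\frac{\rho(a_j\pm a_lu_j)}{\rho(a_j)}$$
when $h_l\le1/2$, and set $r_\pm=0$ otherwise.

*Change of variables.* We claim that
$$\mathbb E[G(\tau(a))\,r_+]\le\mathbb E\,G(\tau(a^{(l)})),\qquad\mathbb Er_+\le1,\qquad\mathbb Er_-\le1.\tag{5}$$
Condition on $l$, the coins, the $f^j$ and $a_l=s$. Write $a=(b,s)$, where $b$ collects the other coordinates. Fix a sign and consider
$$\Psi(b)=b\pm s\,u_{-l}$$
on the set where $h_l\le1/2$ and both $b$ and $\Psi(b)$ have positive coordinates. By (1),
$$\tau(\Psi(b),\,s\mp s)=\tau(b,s).$$
Thus $\Psi(b)$ determines the transcript, hence $u$, hence $b$. So $\Psi$ is injective.

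It also preserves Lebesgue measure. To see this, restrict to one list $S$ and let $A'$ be $A$ without column $l$. Fix a vector $u^S\in\ker A$ with $u^S_l=-1$. Then $u_{-l}-u^S_{-l}$ lies in $\ker A'$ and depends on $b$ only through $A'b$. Hence $\Psi$ translates each fiber of $A'$ within itself, and then applies one fixed translation. Both operations preserve measure.

Writing $\rho(b)$ for the product density, we obtain
$$\int_{\operatorname{dom}\Psi}G(\tau(b,s))\,\rho(\Psi(b))\,db\le\int G(\tau(b',s\mp s))\,\rho(b')\,db'.$$
The upper sign gives the first claim in (5). Taking $G=1$ gives the other two.

*The ratio is near one.* Suppose $h_l\le1/2$, and put $W=\sum_{j\ne l}u_j^2/a_j^2$. The exponential factors cancel in the product $r_+r_-$, leaving
$$1\ge r_+r_-=\prod_{j\ne l}\Big(1-\frac{a_l^2u_j^2}{a_j^2}\Big)_+^2\ge1-\min(1,2a_l^2W).$$
Set $W=0$ when $h_l>1/2$. By (4), conditional Jensen and Cauchy–Schwarz,
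$$\mathbb E\sqrt W\le\mathbb E\sqrt{2J_lh_l}\le\sqrt h.$$
Using $\min(1,x)\le x^{1/3}$ and Hölder's inequality,
$$\mathbb E[1-r_+r_-]\le\Pr[h_l>\tfrac12]+(2\mathbb Ea_l^2)^{1/3}(\mathbb E\sqrt W)^{2/3}\le\gamma.$$

Now $\sqrt{r_+}+\sqrt{r_-}\ge2(r_+r_-)^{1/4}\ge2r_+r_-$, and $\mathbb E\sqrt{r_-}\le1$ by (5). Hence $\mathbb E\sqrt{r_+}\ge1-2\gamma$. Together with $\mathbb Er_+\le1$, this gives $\mathbb E(1-\sqrt{r_+})^2\le4\gamma$. It follows that
$$\mathbb E(1-r_+)_+\le2\,\mathbb E|1-\sqrt{r_+}|\le4\sqrt\gamma.$$
The first claim in (5) finishes the proof. ∎

**Proposition 3.5.** *There is a number $t\le C\sqrt n\,\epsilon$ such that, for every finitely supported $\pi$ on $F$, some rule satisfies $\Pr_{f\sim\pi}[\|R(f)\|>t]\le1/10$.*

*Proof.* Take $M$ to be a constant multiple of $n$, large enough that $529h\le0.01$ and $4\sqrt\gamma\le0.01$. Let $\theta$ be $300$ times the bound in Lemma 3.2, and put $t=2\theta$.

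Given a transcript, read off $S$ and $U$. Fit $V$ as in Algorithm 1, using the $f^j$ with $j\ne l$. Let $G$ indicate that the resulting rule has $\|R(f^l)\|\le t$.

Lemmas 3.2 and 3.3 give $\mathbb EG(\tau(a))\ge0.93$. Lemma 3.4 then gives $\mathbb EG(\tau(a^{(l)}))\ge0.92$. The rule built from $\tau(a^{(l)})$ is distributed as the output of Algorithm 1, and it is independent of $f^l\sim\pi$. Some realization of this rule has the required property. ∎

A minimax argument will remove the dependence on $\pi$.

**Lemma 3.6.** *Let $q\in\{3/4,2\}$ and $\beta>0$. Suppose every finitely supported $\pi$ on $F$ admits a rule with $\mathbb E_{f\sim\pi}\|R(f)\|^q\le\beta$. Then some static sampler has $\mathbb E\|R(f)\|^q\le8\beta$ for every $f\in F$.*

*Proof.* Choose an affine basis $e_0,\dots,e_k\in F$ of the affine hull of $F$. Since $F$ is bounded, this basis extends to a finite net $F_0\subset F$ so fine that every $f\in F$ has the form
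$$f=f_0+\sum_ic_ie_i,\qquad f_0\in F_0,\quad\sum_ic_i=0,\quad\sum_i|c_i|^{3/4}\le1.$$

Consider the convex hull, over all rules, of the vectors $(\|R(f)\|^q)_{f\in F_0}$. It meets the open set where all coordinates are below $2\beta$. Otherwise a separating hyperplane would give a distribution on $F_0$ contradicting the hypothesis. So a finite mixture of rules has $\mathbb E\|R(f)\|^q<2\beta$ on $F_0$.

Finally, $R(f)=R(f_0)+\sum_ic_iR(e_i)$. Apply subadditivity if $q=3/4$, and Minkowski's inequality if $q=2$. ∎

*Proof of Theorem 3.1.* We use convexity once more to turn Proposition 3.5 into a moment bound. Fix a finitely supported $\pi$ with smallest atom $\pi_{\min}$, and choose $k$ with $2^{1-k}<\pi_{\min}^2$. For independent $f^{r,j}\sim\pi$, set
$$f^*=\alpha\sum_{r=0}^k\sum_{j=1}^{2^r}2^{-5r/4}f^{r,j},\qquad\alpha=\Big(\sum_{r=0}^k2^{-r/4}\Big)^{-1}>\frac17.$$
Then $f^*\in F$. Apply Proposition 3.5 to the equal mixture of $\pi$ and the law of $f^*$. Under each of the two laws, the resulting rule has $\|R\|>t$ with probability at most $1/5$.

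Let tildes denote independent copies. The vector $R(f^*)-R(\tilde f^*)$ is a sum of independent symmetric terms, and its norm exceeds $2t$ with probability at most $2/5$. By Lévy's inequality, all the terms have norm at most $2t$ with probability at least $1/5$.

For $f\sim\pi$, put $Y=\|R(f)-R(\tilde f)\|$ and $p_r=\Pr[Y>14t\,2^{5r/4}]$. Considering the $2^r$ terms at level $r$ gives $(1-p_r)^{2^r}\ge1/5$. Hence $p_r\le2^{1-r}$ for $r\le k$, and the choice of $k$ forces $p_k=0$. Therefore
$$\mathbb EY^{3/4}\le(14t)^{3/4}\Big(1+\sum_{r\ge0}2^{1-r}2^{15(r+1)/16}\Big)\le Ct^{3/4}.$$
The event $\|R(\tilde f)\|\le t$ has probability at least $4/5$ and is independent of $f$. Thus
$$\tfrac45\,\mathbb E\|R(f)\|^{3/4}\le\mathbb EY^{3/4}+t^{3/4}\le Ct^{3/4}.$$
Lemma 3.6 gives the static sampler, and Markov's inequality gives the tail bound. ∎

**Corollary 3.7.** *Under the hypotheses of Theorem 3.1, five independent static estimates can be combined into an estimate $\widehat T$ with $\mathbb E\|\widehat T-T(f)\|^2\le Cn\epsilon^2$ for every $f\in F$.*

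*Proof.* Around each estimate, draw the smallest ball containing three of the five estimates. Return the center of the smallest of these balls.

Let $Z$ be the third smallest error. The chosen radius is at most $2Z$, and the chosen ball contains one of the three best estimates. So the error is at most $3Z$. By independence, $\Pr[Z>sC\sqrt n\,\epsilon]\le10s^{-9/4}$, which bounds the second moment. ∎

### 3.2 Consequences for Data Selection

Suppose dynamic selection achieves worst-case error $O(n^{-\alpha})$ on a convex class. Then static selection achieves $O(n^{-\alpha+1/2})$. Within this model, no proxy improves the error exponent by more than $1/2$, whatever its architecture or computational cost. For gradient estimation, Theorem 3.1 also preserves the permitted minibatch size.

Some nonlinear step is needed in Corollary 3.7. For $\epsilon\le1$, consider the mean over
$$F=\{x\mathbf 1+z:\ |x|\le1,\ \|z\|_1\le\epsilon N\}.$$
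One uniform probe has accuracy $101\epsilon$. Now take a rule with $n$ weights summing to $w$, and let $N\ge2n/\epsilon^2$. Its mean squared error is at least $(1-w)^2$ on $\pm\mathbf 1$, and at least $w^2$ on a random spike of height $\pm\epsilon N$. Thus every distribution over rules has worst-case mean squared error at least $1/4$.

## 4 Sampling Separations

### 4.1 A Bucket Proxy Attains the Limit

The sampler below has the three phases used by Daghaghi et al.: warm-up, score estimation and sampling. Its proxy is one row of their sketch, applied to the magnitudes of the observations, with the bucket index as the hash. Its allocation follows Neyman (1934).

> **Algorithm 2: Sampling with a Bucket Proxy**
>
> **Input:** A dataset divided into $K$ equal buckets
>
> **Output:** An estimate of the mean
>
> 1. Probe three independent uniform examples in each bucket $b$.
> 2. Let $s_b$ be the average absolute value observed in that bucket.
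> 3. Set $m_b=1+\lfloor Ks_b/\sum_{b'}s_{b'}\rfloor$, or $m_b=1$ if all scores vanish.
> 4. Probe $m_b$ fresh independent uniform examples in each bucket. Return the average of the $K$ sample means.

**Theorem 4.1.** *For all integers $m\ge K\ge2$, there are $N$ and a bounded, centrally symmetric convex set $F\subset\mathbb R^N$ with the following properties.*

1. *Algorithm 2 uses at most $5K$ probes. For every $f\in F$, it estimates the mean without bias and with variance at most $C/K$.*
2. *Every randomized method that chooses $m$ coordinates in advance, with any estimator, has error at least $c\sqrt{K/m}$ with probability at least $0.4$ on some $f\in F$.*

Take $n=5K$ and let $m$ be any fixed multiple of $n$. The dynamic error is then $O(n^{-1/2})$ and the nonadaptive error is $\Omega(1)$. So Theorem 3.1 and Corollary 3.7 are optimal up to constants.

*Proof.* **The class.** Put $\zeta=\frac1{10}\sqrt{K/m}$ and choose a dimension $d\ge800/\zeta^2$. We use quadratic forms $p$ on the unit sphere of $\mathbb R^d$. These include the constant functions.

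Write a standard Gaussian vector as $g=\|g\|\omega$. The direction $\omega$ is uniform and independent of $\|g\|$. We have $\Pr[\|g\|^2\le2d]\ge1/2$ and $\mathbb Ep(g)^2\ge d^2\,\mathbb Ep(\omega)^2$. Hence the Carbery–Wright inequality also holds for $p(\omega)$, with a different absolute constant.

The sets $\{\omega:|p(\omega)|\le s\}$ have finite VC dimension, so their empirical frequencies converge uniformly (Vapnik and Chervonenkis, 1971). Empirical moments of order at most four converge as well. A sufficiently large sample therefore gives a finite subset $\Omega$ of the sphere with the following two properties. Writing $\|p\|$ for the root mean square on $\Omega$,
$$\Pr_{\omega\in\Omega}\big[|p(\omega)|\le s\|p\|\big]\le C\sqrt s+1/K\qquad(p\ne0,\ s>0),\tag{6}$$
and the matrix $\Sigma=\mathbb E_{\omega\in\Omega}\,\omega\omega^\top$ satisfies $\|\Sigma\|_F^2\le2/d$.

The dataset consists of $K$ copies of $\Omega$, one per bucket. Let $F$ consist of the tuples of quadratic forms $(p_1,\dots,p_K)$ with $\sum_b\|p_b\|\le K$.

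**The dynamic bound.** Since $\sum_bm_b\le2K$, there are at most $5K$ probes. The fresh samples make the estimate unbiased, with variance at most
$$K^{-2}\sum_b\|p_b\|^2\,\mathbb E[1/m_b].$$
We have
$$\frac1{m_b}\le\frac1K+\min\Big(1,\frac{\sum_{b'\ne b}s_{b'}}{Ks_b}\Big),$$
where the minimum is read as $1$ if $s_b=0$. The numerator is independent of $s_b$ and has mean at most $K$. By Jensen's inequality, $\mathbb E[1/m_b]\le1/K+\mathbb E\min(1,1/s_b)$.

Suppose $\|p_b\|>0$. If $s_b\le s\|p_b\|$, all three warm-up values have magnitude at most $3s\|p_b\|$. By (6), this has probability at most $Cs^{3/2}+4/K^3$. Consequently,
$$\mathbb E\min(1,1/s_b)\le\frac4{K^3}+\int_0^\infty\min\big(1,C(x\|p_b\|)^{-3/2}\big)\,dx\le\frac4{K^3}+\frac C{\|p_b\|}.$$
Since $\sum_b\|p_b\|\le K$ and $\sum_b\|p_b\|^2\le K^2$, the variance is at most $C/K$.

**The nonadaptive bound.** Choose independently a uniform bucket $b$, a uniform sign $\xi$, and a matrix $\Gamma$ that is standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Set
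$$p_b(\omega)=\frac K{20}\big(\xi\zeta+\omega^\top\Gamma\omega\big),$$
and set all other buckets to zero.

Each $\omega^\top\Gamma\omega$ has variance one, so this instance lies outside $F$ with probability at most $19^{-2}$. Extend the estimator arbitrarily to such instances. The mean of the instance is $(\xi\zeta+\langle\Gamma,\Sigma\rangle)/20$. By Chebyshev's inequality, $|\langle\Gamma,\Sigma\rangle|\le\zeta/2$ except with probability $0.01$.

Fix the method's coins and $b$. Let $k_b$ be the number of probes in bucket $b$, and let $\Pi$ be the orthogonal projection onto the span of the probed points. At each such point,
$$\xi\zeta+\omega^\top\Gamma\omega=\omega^\top(\Gamma+\xi\zeta\Pi)\omega.$$
The Gaussian laws of $\Gamma\pm\zeta\Pi$ have total variation distance at most $\zeta\|\Pi\|_F\le\zeta\sqrt{k_b}$. The average of this quantity over $b$ is at most $\zeta\sqrt{m/K}=0.1$.

Thus the sign of the estimate fails to identify $\xi$ with probability at least $0.45$. With probability at least $0.45-0.01-19^{-2}>0.4$, the instance lies in $F$ and the error is at least $\zeta/40$. Averaging over instances proves the claim. ∎

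### 4.2 Smooth Classes

In Theorem 4.1, the variation can concentrate in an unknown bucket. Uniform smoothness assumptions leave much less to gain.

**Proposition 4.2.** *In the setting of Section 2.1, suppose $F=-F$. Suppose also that, for every finitely supported $\pi$ on $F$, the centered Gaussian with covariance $\mathbb E_\pi ff^\top$ lies in $\kappa F$ with probability at least $0.9$. Then a dynamic sampler with $n$ probes and accuracy $\epsilon>0$ yields a static sampler with $n$ probes and root mean square error at most $C\kappa\epsilon$ on every instance.*

*Proof.* Let $\pi$ have atoms $f^j$ with masses $\pi_j$. Run the sampler on $\kappa^{-1}\sum_j\sqrt{\pi_j}\,g_jf^j$, where $g$ is standard Gaussian, extending the sampler arbitrarily outside $F$. It succeeds with probability at least $0.89$. Fix coins and answers for which the conditional success probability is at least $2/3$.

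Let $A$ and $B$ have as columns the linear parts of $\phi_S$ and $U-T$, respectively, applied to $\sqrt{\pi_j}f^j$. As in (1), the conditioning restricts $g$ to a translate of $\ker A$. Its conditional law is Gaussian, with covariance equal to the projection $P$ onto $\ker A$. Borell's inequality gives
$$\min_V\|B-VA\|_F^2=\|BP\|_F^2\le C\kappa^2\epsilon^2.$$
Choose the constant term of the rule so that $R(0)=0$. The left side is then $\mathbb E_\pi\|R(f)\|^2$, and Lemma 3.6 applies. ∎

For an RKHS unit ball restricted to the dataset, the Gaussian has expected squared norm at most one. So $\kappa=\sqrt{10}$ works for every kernel.

The Lipschitz ball defined by $|f_i|\le1$ and $|f_i-f_j|\le\operatorname{dist}(i,j)$ is an intersection of at most $N^2$ slabs. A Gaussian union bound gives $\kappa=\sqrt{2\ln(20N^2)}$.

## 5 Related Works

**Sampling:** Zhao and Zhang (2015) analyze importance sampling for stochastic optimization. Katharopoulos and Fleuret (2018) and Jiang et al. (2019) develop dynamic selection for neural networks. Das et al. (2024) study training speedups from approximate losses. These papers, like Daghaghi et al. (2023), examine particular samplers. Theorem 3.1 instead applies to all samplers in the probe model. Static weighted subsets are also studied as coresets, including for kernel regression (Zheng and Phillips, 2017), general function classes (Karnin and Liberty, 2019), and attention (Liberty, Andoni and Kleiner, 2026).

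**Adaptive Integration:** Our question is a form of the adaption problem in information-based complexity, surveyed by Novak (1996). For deterministic estimation of a linear functional on a symmetric convex class, adaptivity does not help (Bakhvalov, 1971). For randomized integration of monotone functions, Novak (1992) proved rates $n^{-1}$ without adaptivity and $n^{-3/2}$ with it. That class is convex but not symmetric. Our upper bound shows that no convex class on a finite set has a gap of larger order.

Heinrich (2024) separated adaptive from nonadaptive randomized mean estimation on symmetric classes, with a gap of $n^{1/4}$ up to logarithms. Theorem 4.1 follows his use of a mixed norm over blocks. Restricting each block to quadratic forms lets three probes estimate its scale, which raises the gap to $\sqrt n$.

Kunsch, Novak and Wnuk (2024) obtain gaps for vector recovery from arbitrary linear measurements, and Krieg, Novak and Ullrich (2025) bound the possible gains with such measurements. In that model a mean takes one measurement. We know of no earlier general bound on the randomized gap for a mean when only individual values can be read.

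**Proof Techniques:** The Cramér–Rao inequality, leverage scores and leave-one-out analysis are standard. The Gaussian argument in Proposition 4.2 is also classical (Wasilkowski and Woźniakowski, 1984; Heinrich, 1992). The new ingredients are the decoy with $O(n)$ components and Lemma 3.4, which removes one component while nearly preserving the law of an adaptive transcript.

## 6 Conclusion

For affine estimation in Euclidean norm over bounded convex classes on a finite dataset, the largest worst-case advantage from choosing $n$ exact scalar probes adaptively is $\Theta(\sqrt n)$. A bucket-average proxy attains this advantage, and no other proxy exceeds it by more than a constant.

The static sampler depends on the class and may be biased. Its constant is large, and we do not give an efficient implementation of the minimax step. Extensions to nonlinear observations, such as gradient norms, and to complete training trajectories remain open.

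## References

- Bakhvalov, N. S. (1971). On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.* 11.
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Daghaghi, S., Coleman, B., Geordie, B. and Shrivastava, A. (2023). Adaptive sampling for deep learning via efficient nonparametric proxies. arXiv:2311.13583.
- Das, R., Chen, X., Ieong, B., Bansal, P. and Sanghavi, S. (2024). Understanding the training speedup from sampling with approximate losses. arXiv:2402.07052.
- Heinrich, S. (1992). Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity* 8.
- Heinrich, S. (2024). Randomized complexity of mean computation and the adaption problem. *J. Complexity*.
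- Jiang, A. H. et al. (2019). Accelerating deep learning by focusing on the biggest losers. arXiv:1910.00762.
- Karnin, Z. and Liberty, E. (2019). Discrepancy, coresets, and sketches in machine learning. arXiv:1906.04845.
- Katharopoulos, A. and Fleuret, F. (2018). Not all samples are created equal: Deep learning with importance sampling. arXiv:1803.00942.
- Krieg, D., Novak, E. and Ullrich, M. (2025). On the power of adaption and randomization. *Forum Math. Sigma*.
- Kunsch, R. J., Novak, E. and Wnuk, M. (2024). Randomized approximation of summable sequences: adaptive and non-adaptive. *J. Approx. Theory*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liberty, E., Andoni, A. and Kleiner, E. (2026). Nearly optimal attention coresets. arXiv:2605.05602.
- Neyman, J. (1934). On the two different aspects of the representative method. *J. Roy. Statist. Soc.* 97.
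- Novak, E. (1992). Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* 115.
- Novak, E. (1996). On the power of adaption. *J. Complexity* 12.
- Sorscher, B., Geirhos, R., Shekhar, S., Ganguli, S. and Morcos, A. (2022). Beyond neural scaling laws: Beating power law scaling via data pruning. *NeurIPS*.
- Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- Wasilkowski, G. W. and Woźniakowski, H. (1984). Can adaption help on the average? *Numer. Math.* 44.
- Zhao, P. and Zhang, T. (2015). Stochastic optimization with importance sampling for regularized loss minimization. *ICML*.
- Zheng, Y. and Phillips, J. M. (2017). Coresets for kernel regression. arXiv:1702.03644.
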